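\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Ph}{\widehat P}
\newcommand{\qh}{\widehat q}
\newcommand{\Ut}{\widetilde U}
\newcommand{\gtl}{\widetilde g}
\newcommand{\mt}{\widetilde m}
\newcommand{\otil}{\widetilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\mathrm{poly}}
\allowdisplaybreaks

\title{LGP: Near-Optimal Horizon-Free Regret for Adversarial MDPs\\ with Unknown Transitions and Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic Markov decision processes with an unknown time-homogeneous transition, adversarial losses, and bandit feedback, when the total loss of an episode is at most one. For stochastic losses, the regret is known to depend at most polylogarithmically on the horizon $L$. For adversarial losses, existing bounds grow polynomially with $L$, including those that are minimax optimal for layered MDPs. We propose Ledger-Guided Planning (LGP), a polynomial-time algorithm with expected regret $\otil(\sqrt{XAT})+\poly(X,A,\log(LT))$ for $X$ states, $A$ actions, and $T$ episodes. Up to logarithmic factors and the additive term, this is the minimax regret of a bandit with $XA$ arms. As a consequence, we also obtain the minimax regret of adversarial stochastic shortest path with unknown transitions and bandit feedback, closing a gap of $X\sqrt A$ left by Chen and Luo (2021).
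\end{abstract}

\section{Introduction}

In this paper, we ask whether a long horizon makes adversarial reinforcement learning hard. A learner acts for $T$ episodes of $L$ steps in a Markov decision process (MDP) with $X$ states and $A$ actions. The transition is fixed and unknown. An adversary picks a new loss function for each episode, and the learner sees it only where it has been. The learner competes with the best policy in hindsight.

Most work on this problem assumes that the MDP is layered, so that no state is visited twice. That case was recently settled: Zhang \cite{zhang26} and Li and Tsuchiya \cite{li26} obtained the minimax regret $\otil(L\sqrt{XAT})$ for per-step losses in $[0,1]$. An MDP whose states can recur must first be unrolled into $XL$ states. Even if every per-step loss is at most $1/L$, the resulting bound is $\otil(\sqrt{LXAT})$, which is vacuous until $T$ exceeds the horizon. For stochastic losses, this dependence is known to be unnecessary. Following a question of Jiang and Agarwal \cite{jiang18}, Zhang, Ji, and Du \cite{mvp} obtained $\otil(\sqrt{XAT}+X^2A)$ regret whenever the total reward of an episode is at most one.\footnote{The notation $\otil(\cdot)$ hides factors polylogarithmic in the problem parameters.} Recurring states are also unavoidable in adversarial stochastic shortest path (SSP), where the upper and lower bounds of \cite{chenluo21} differ by a factor of $X\sqrt A$. This raises the following question:
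\begin{center}
\emph{When states can recur and the horizon is arbitrarily long, is an adversarial MDP\\ with unknown transitions any harder than a bandit with $XA$ arms?}
\end{center}

\paragraph{Contributions.}
We show that it is not, up to logarithmic factors and an additive term.
\begin{itemize}
\item If the expected total absolute loss of an episode is at most one, LGP has expected regret $\otil(\sqrt{XAT})+\poly(X,A,\log(LT))$ against all policies, including nonstationary ones (Theorem~\ref{thm:main}). The horizon enters only through logarithms, in both terms. The leading term is optimal already for $L=2$, where a random first transition can select one of $\Theta(X)$ independent $A$-armed bandits \cite{auer02}. To our knowledge, no horizon-free bound was previously known for this problem, with any polynomial dependence on $X$ and $A$. The layered rate $\otil(L\sqrt{XAT})$ follows as a special case.
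\item For adversarial SSP with unknown transitions and bandit feedback, we obtain the leading term $\otil(\sqrt{D\tau_\star XAT})$, where $D$ is the diameter and $\tau_\star$ is the expected hitting time of the best policy (Theorem~\ref{thm:ssp}). This improves the bound $\otil(\sqrt{D\tau_\star X^3A^2T})$ of \cite{chenluo21} and matches a lower bound that holds even for known transitions \cite{clw21}.
\end{itemize}
Our guarantees are in expectation. The additive polynomial has a large degree, which we have not optimized, and on layered MDPs it is worse than that of \cite{zhang26}.

Technically, LGP does not run mirror descent over occupancy measures. It uses (i) a ledger of estimated cumulative advantages, which a barrier keeps positive; (ii) a planner that responds to loss forecasts and exploration prices; and (iii) small auxiliary online learners that cancel the first-order effect of the model error.

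\subsection{Related Work}

\paragraph{Adversarial MDPs.}
For layered MDPs with bandit feedback, the known-transition case was solved in \cite{zimin13}, and \cite{jin20} gave the first $\sqrt T$ bound for unknown transitions. The optimal dependence on $X$ was obtained in \cite{kulkarni26}, and the minimax rate in \cite{li26,zhang26}. From the last two works we take the idea of estimating temporal-difference errors with fresh transitions, so that confidence widths appear only at second order. The log-barrier was used for adversarial MDPs in \cite{lee20}.

\paragraph{Horizon-free learning.}
For stochastic rewards, polylogarithmic dependence on the horizon was obtained in \cite{wang20,mvp}, and no dependence at all in \cite{lwy21,zjd22}. Like the last two works, we collect initial samples of a pair by revisiting it as often as possible. For adversarial rewards, \cite{ji24} gives a horizon-free bound for linear mixture MDPs. It requires full information and per-step rewards of at most $1/L$, and its tabular rate is $\otil(X^2A\sqrt T)$.

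\paragraph{Adversarial SSP.}
The problem was introduced in \cite{rm21}, solved for known transitions in \cite{clw21}, and studied for unknown transitions with bandit feedback in \cite{chenluo21,clr22}. Our reduction combines the skewed losses of \cite{clw21} with the stacked discounted layers of \cite{clr22}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem setting.}
Each episode starts at a state $x_1$ and lasts $L$ steps. Playing the pair $e=(x,a)$ leads to a state drawn from an unknown distribution $P_e$, at every step. A policy maps a step and a state to an action. An oblivious adversary fixes real-valued loss functions $\ell_1,\dots,\ell_T$ on pairs. We assume that, for every $t$, every policy, and every $(h,x)$ that some policy reaches with positive probability,
\begin{equation}\label{eq:assume}
\E\Big[\sum_{h'\ge h}|\ell_t(x_{h'},a_{h'})|\;\Big|\;x_h=x\Big]\le1 .
\end{equation}
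This covers both costs and rewards, and it is weaker than bounding their total almost surely. The learner observes every transition. At the end of episode $t$ it observes $\ell_t$ on the pairs it played. Let $J_t$ be its total loss in that episode, $Z_t$ its total absolute loss, and $V^\pi(\ell)$ the expected total loss of a policy $\pi$. The regret is
\[
\Reg=\E\Big[\sum_{t=1}^TJ_t\Big]-\min_\pi\sum_{t=1}^TV^\pi(\ell_t).
\]

\paragraph{Nodes and classes.}
A \emph{node} is a triple $z=(h,x,a)$, and $q^\pi(z)$ is the probability that $\pi$ plays it. For a function $U(h,x)$, we write $PU(z)$ and $\Var_PU(z)$ for the mean and variance of $U(h+1,\cdot)$ under $P_{x,a}$. The \emph{stage} of $z$ is the integer $j$ with $2^j\le L-h+1<2^{j+1}$. A \emph{class} $c=(x,a,j)$ is the set of nodes with a given pair and stage, and $n$ is the number of classes. A quantity indexed by pairs is also indexed by classes and nodes, through their pair.

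Let $W_c^\star\ge1$ be the largest expected number of plays of $(x,a)$ in $\lceil2^{j-1}\rceil$ steps from $x$. Conditioning on the first play shows that the maximum is attained by starting with $a$, and that no other starting state gives more. Hence any policy plays $(x,a)$ at stages $\le j$ at most $4W_c^\star$ times in expectation. If $c$ is reachable, then \eqref{eq:assume} gives $|\ell_t(x,a)|\le1/W_c^\star$.

\paragraph{Three standard tools.}
First, let $F=\sum_hf_h$ be a sum of nonnegative adapted terms, and suppose that $\sum_{h'\ge h}f_{h'}$ has conditional expectation at most $R$ at every step $h$. Expanding $F^k$ over ordered indices gives
\begin{equation}\label{eq:moments}
\E F^k\le k!\,R^{k-1}\,\E F,\qquad \E e^{F/(2R)}\le2 .
\end{equation}
In particular, $\E Z_t^2\le2$.

Second, let $\mathbb H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. If $\mathbb H^2(p,p')\le\eps/4$ and $V$ takes values in an interval of length $R$, then
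\begin{equation}\label{eq:onestep}
|(p'-p)V|\le\sqrt{\eps\,\Var_pV}+R\eps/4,\qquad \Var_{p'}V\le2\Var_pV+R^2\eps/2 .
\end{equation}
Both follow by centering $V$ and using $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

Third, the squared Hellinger distance between the trajectory laws of one policy under two transitions is at most $15/2$ times the expected sum, under either law, of the one-step squared distances \cite[Lemma C.2]{zhang26}. If these are at most $\eps_h/4$, then Cauchy--Schwarz gives, for every function $F$ of the trajectory,
\begin{equation}\label{eq:path}
|\E F-\E'F|\le2\Big(\E\sum\nolimits_h\eps_h\Big)^{1/2}\big(\E F^2+\E'F^2\big)^{1/2}.
\end{equation}

\paragraph{Other notation.}
We set $\iota=C_0\log(2XALT)$. The symbols $C$ and $\lesssim$ refer to absolute constants that do not depend on $C_0$. We take $C_0$ large enough that a factor $\iota$ absorbs all of them. Each pair has at most $\iota$ classes, so $n\le XA\iota$.

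\section{Ledger-Guided Planning}\label{sec:alg}

We first explain why the layered approach does not extend, then describe our idea, and finally specify the algorithm.

\subsection{Review of the Layered Approach}

The algorithm of \cite{zhang26} adds an estimate of $PV-V$ to the loss, where $V$ is the value of the current policy, and runs mirror descent over plausible occupancy measures. Informally, three things go wrong in our setting.

First, estimating $V$ accurately requires holding the policy fixed for many episodes. Under \eqref{eq:assume}, the adversary can put the whole loss of each block on one state of a chain, so blocks of length $m$ cost order $\sqrt{mXT}$. Second, an occupancy measure has $XAL$ coordinates, and a log-barrier pays for each one. Third, a plausible transition may contain a spurious loop, so that plausible and true visit counts differ by a factor of order $L$.

\subsection{General Idea: Keeping Cumulative Advantages Positive}

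For any $U$ with $U(L+1,\cdot)=0$, telescoping gives
\[
V^\pi(\ell)=U(1,x_1)+\sum_zq^\pi(z)\,(\ell+PU-U)(z).
\]
Suppose that the learner chooses such a $U$ in each episode, with initial value $\bar U_t$. If the cumulative advantage $\sum_t(\ell_t+PU_t-U_t)(z)$ is nonnegative at every node, then $\sum_t\bar U_t$ is at most the loss of every policy. This suggests the decomposition
\begin{equation}\label{eq:decomp}
\sum_t\big(J_t-V^\pi(\ell_t)\big)=\underbrace{\sum_t(J_t-\bar U_t)}_{\textsc{Learner-Gap}}+\underbrace{\sum_t\big(\bar U_t-V^\pi(\ell_t)\big)}_{\textsc{Comp-Gap}} .
\end{equation}
LGP credits an estimate of the advantage to a \emph{ledger} $G(z)$, which it keeps positive with one barrier per class. The barrier assigns a weight to each node. The learner then plans so that its gap is paid for by the weighted credits. Their total is small, because the barrier has logarithmic range.

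The inputs are a number $M\ge1$ and a rate $\lambda\le\rho^2$, where
\[
\kappa=XAM\iota^3,\qquad B=\kappa^2,\qquad\rho=\kappa^{-8},\qquad K=\lceil\kappa^{C_1}\rceil,\qquad\eta=\lambda/\iota^3,\qquad\alpha=\lambda/\sqrt\rho,
\]
and $C_1\ge19$ is a large absolute constant. We assume $\lambda\ge1/T$. Otherwise the bound \eqref{eq:general} below holds for any learner, since $\Reg\le2T$.

\subsection{Designing the Planner and the Credits}

\paragraph{Initial exploration.}
We use MVP \cite[Theorem 1]{mvp} as a subroutine. Consider a time-homogeneous MDP with nonnegative rewards whose total is at most one. In $K$ episodes, with probability $1-\delta$, this polynomial-time algorithm has regret at most $(\sqrt{XAK}+X^2A)\,\mathrm{polylog}(XALK/\delta)$.

In the spirit of R-max \cite{rmax}, a class $c=(x,a,j)$ becomes \emph{known} after its explorer has been called $(j+1)K$ times. When the learner is about to play a node of an unknown class, the episode is \emph{interrupted}: it calls that explorer and afterwards acts arbitrarily. If $j=0$, the explorer plays $a$. Otherwise, it spends $K$ calls on each $i\in\{1,\dots,j+1\}$, running MVP from $x$ with horizon $2^{j-1}+1$ in a simulated MDP. In that MDP, each play of $(x,a)$ leads with probability $2^{-i}$ to a winning state, which pays one and leads to an absorbing state. All other transitions follow $P$.

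Let $W_c$ be $32/K$ times the total number of plays of $(x,a)$ in the first $\lceil2^{j-1}\rceil$ steps of these runs. If $W_c<4$, exploration has failed and the learner plays arbitrarily from then on. A pair is known if one of its classes is, and we set $w_e=\min_c\iota/W_c$ over its known classes. For a known class $c=(e,j)$, let $N_c$ be the number of plays of $e$ at stages $\le j$ before the interruption. The known class of $e$ with the largest stage is its \emph{top} class, and we write $N_e$ for its count. From now on, sums over classes and pairs range over the known ones.

\paragraph{Confidence sets.}
For a known pair $e$, let $n_e$ be the largest power of two not exceeding its number of plays so far. Let $\bar P_e$ be the empirical distribution of its first $n_e$ successors, and let $x_e$ be a mode of $\bar P_e$. The confidence set consists of the distributions $p$ with
\[
\Big|\sqrt{p(x')}-\sqrt{\bar P_e(x')}\Big|\le\sqrt{\iota/n_e}\quad\text{for all }x'\ne x_e .
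\]
These constraints move at most $3\sqrt{X\iota/n_e}\le1/X\le\bar P_e(x_e)$ mass, so they can be met independently. The product of the confidence sets is therefore an affine image $\{P^\theta\}$ of a cube $[-1,1]^d$ with $d\le\kappa^2$. Each member is within squared Hellinger distance $10X^2\iota/n_e$ of $\bar P_e$. Thus any two are within $\eps_e/4$, where $\eps_e=160X^2\iota/n_e$. Since $n_e\ge KW_c/64$,
\begin{equation}\label{eq:accuracy}
\eps_cW_c\le\rho^2\quad\text{for every known class }c.
\end{equation}
An \emph{epoch} ends when some $n_e$ changes or a class becomes known. There are at most $\kappa$ epochs. The learner keeps a point $\theta^0$ of the cube and a point $\theta^c$ for each known class, all reset to zero in each epoch. Its model is $\Ph=P^{\theta^0}$.

\paragraph{The ledger.}
Initially $G(z)=1/(LT)$. The barrier of a class and the resulting weights are
\[
\phi_c(G)=\frac1\iota\log\sum_{z\in c}G(z)^{-\iota},\qquad g(z)=-\frac1\eta\frac{\partial\phi_c}{\partial G(z)},\qquad g_c=\sum_{z\in c}g(z),\qquad\gtl_c=\min\{g_c,64W_c\}.
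\]

\paragraph{The planner.}
The planner takes $\omega=(m,y)$, consisting of loss forecasts $m_e\in[-w_e,w_e]$ and exploration prices $y_c\in[0,1]$. It sets $U_\omega(L+1,\cdot)=0$ and $U_\omega(h,x)=\min_aQ_\omega(h,x,a)$, where $Q_\omega=-B$ at unknown nodes. At a node $z$ of a known class $c$, with $\sigma^2_\omega(z)=\Var_{\Ph}U_\omega(z)$,
\begin{align*}
Q_\omega(z)&=\max\big\{-B,\ m_c+\Ph U_\omega(z)-r_\omega(z)\big\},\\
r_\omega(z)&=\sum_{c'}\frac{\kappa y_{c'}}{W_{c'}}+\big(\lambda+B^{-2}\ind{y_c\ge1/2}\big)\sigma_\omega^2(z).
\end{align*}
The sum is over the known classes $c'$ with the pair of $c$ and at least its stage. Let $\pi_\omega$ be a greedy policy, let $\Eh_\omega$ denote expectation under $(\Ph,\pi_\omega)$ until interruption, and let $q_\omega(c)=\Eh_\omega N_c$ and $q_\omega(e)=\Eh_\omega N_e$. Two indicators mark the errors that are not covered by the bonus $r_\omega$ and so have to be estimated:
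\[
I_\omega(c)=\ind{y_c<1/2},\qquad I_\omega(z)=I_\omega(c)\,\ind{\sigma^2_\omega(z)\le\rho/(\lambda^2W_c)}.
\]

\paragraph{Choosing forecasts and prices.}
The forecast has to be useful whatever the loss turns out to be. As in defensive forecasting and forecast hedging \cite{vovk05,fh21}, we choose it to pass one specific test. Define the concave function
\[
H_\omega(u)=\sum_eq_\omega(e)u_e-\sum_cg_cI_\omega(c)u_c-24\lambda\,\Eh_\omega\Big(\sum_eN_e|u_e|\Big)^2-\frac\lambda\iota\sum_c\gtl_c^{\,2}u_c^2 .
\]
The learner finds a distribution $\nu$ over $\omega=(m,y)$ such that, for all $|u|\le w$ and all $c$,
\begin{gather}
\E_\nu[H_\omega(u)-H_\omega(m)]\le1/T,\label{eq:forecast}\\
\E_\nu\big[y_c\,(q_\omega(c)-g_c/8)\big]\le1/T,\qquad\E_\nu\big[(1-y_c)(g_c/8-q_\omega(c))\big]\le1/T.\label{eq:price}
\end{gather}
To do so, it runs online gradient ascent \cite{zinkevich03} separately on $m$ and on each $y_c$. At the iterate $\omega$, the payoffs are $H_\omega$ and $y'\mapsto y'(g_c/8-q_\omega(c))$. If $\nu$ is uniform over the iterates, then \eqref{eq:forecast} and \eqref{eq:price} say that the average regrets are at most $1/T$. The gradients are polynomially bounded and computable by dynamic programming, so this takes polynomial time.

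The learner plays $\pi_\omega$ for $\omega\sim\nu$. We write $\Eh=\E_\nu\Eh_\omega$ and
\begin{gather*}
\bar U=\E_\nu U_\omega(1,x_1),\quad\qh_c=\Eh N_c,\quad\bar y_c=\E_\nu y_c,\quad\gamma_c=\E_\nu I_\omega(c),\quad\mt_c=\E_\nu[I_\omega(c)m_c],\\
\Ut_z=\E_\nu[I_\omega(z)U_\omega(h+1,\cdot)],\qquad s(z)=\E_\nu[I_\omega(z)\sigma_\omega^2(z)],\qquad k_c=\frac{\kappa\bar y_c\gtl_c}{2W_c},\\
v=\sum_c\qh_c\eps_c+\frac1T,\qquad\zeta=\frac{\rho v}\lambda+\sqrt\rho\,\lambda .
\end{gather*}
Here $v$ is the confidence width of the episode, and $\zeta$ will bound all second-order errors.

\paragraph{Credit construction.}
A known class is \emph{observable} if $\psi_c:=W_cv/\qh_c\le\rho$. Let $\mathcal O$ be the set of observable classes. Unknown nodes receive no credit. A node of a known class $c\notin\mathcal O$ receives
\[
\chi(z)=k_c/g_c-\gamma_c(2w_c+\eps_c/\lambda).
\]
For $c\in\mathcal O$ we use the importance weight $1/\qh_c$. Its error is of first order in $P-\Ph$, which is too large, and the point $\theta^c$ learns to correct it. (A related use of auxiliary predictors in place of unknown propensities appears in \cite{kim22}.) Let $q_c(\theta)$ be the expectation of $N_c$ under $\nu$ and $P^\theta$, and let $\delta_c(\theta)=\langle\nabla q_c(\theta^0),\theta-\theta^0\rangle/\qh_c$. Choose the control variate
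\begin{equation}\label{eq:mu}
\mu_c\in\arg\max_{|u|\le w_c}\Big\{g_c\gamma_c\delta_c(\theta^c)\,u-\frac\lambda\iota\Eh[N_c^2]\,u^2\Big\}.
\end{equation}
Let $\xi(z)$ be the sum of $\Ut_z(x')-\Ph\Ut_z$ over the successors $x'$ of the plays counted by $N_c$. Writing $\ell$ for $\ell_t$, the credit is $\chi(z)=\chi^{\theta^c}(z)$, where
\[
\chi^\theta(z)=\frac{k_c}{g_c}+\frac\lambda2s(z)+\gamma_c\mu_c-\mt_c+\frac{\gamma_c(1-\delta_c(\theta))N_c(\ell_c-\mu_c)+\xi(z)-\kappa\gamma_c\zeta}{\qh_c}.
\]
Finally, the points $\theta^c$ and $\theta^0$ receive the affine payoffs
\begin{align*}
\Gamma_c(\theta)&=\gamma_c\,\delta_c(\theta)\,N_c(\ell_c-\mu_c)/\qh_c\qquad(\text{zero if }c\notin\mathcal O),\\
\Gamma_0(\theta)&=\sum_{c\in\mathcal O}\Big\{\delta_c(\theta)\Big[\ind{c\text{ is top}}N_c\ell_c-g_c\gamma_c\Big(\frac{N_c\ell_c}{\qh_c}-\mu_c\Big)\Big]-\sum_{z\in c}g(z)(P^\theta-\Ph)\Ut_z\Big\}.
\end{align*}
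The loss enters all of these only through the observed products $N_c\ell_c$.

\subsection{Algorithm Overview and Guarantee}

In each episode, LGP does the following.
\begin{enumerate}
\item Compute the weights $g$ and a distribution $\nu$ satisfying \eqref{eq:forecast} and \eqref{eq:price}.
\item Draw $\omega\sim\nu$ and follow $\pi_\omega$, calling an explorer at the first unknown node.
\item Compute the credits and let $\chi^\circ(z)=\chi(z)\ind{\lambda g_c|\chi(z)|\le1}$. Add $\chi^\circ(z)+1/(LT)$ to $G(z)$.
\item Take a projected gradient ascent step of size $\alpha$ on $\Gamma_0$ for $\theta^0$, and of size $\alpha W_c$ on $\Gamma_c$ for each $\theta^c$. Start a new epoch if needed.
\end{enumerate}

\begin{theorem}\label{thm:main}
LGP runs in time $\poly(X,A,L,T)$. There is an absolute constant $C_2$ such that, for all $M\ge1$ and $0<\lambda\le\rho^2$,
\begin{equation}\label{eq:general}
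\Reg\le C_2\Big(\frac{XA\iota^5}\lambda+\lambda\sum_{t=1}^T\E Z_t^2+\frac{\lambda T}M+\kappa^{C_1+3}\Big).
\end{equation}
In particular, $M=1$ and $\lambda=\min\{\rho^2,\sqrt{XA\iota^5/T}\}$ give
\[
\Reg\le C\sqrt{XAT\iota^5}+\poly(X,A,\iota).
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

We bound the two terms of \eqref{eq:decomp} and then combine the bounds. All lemmas are proved in Appendix~\ref{app:analysis}. Call an episode \emph{good} if, at its start and at the start of all earlier episodes, $P$ agrees on known pairs with $P^{\theta^\star}$ for some $\theta^\star$ in the cube, and $4W_c^\star\le W_c\le\iota W_c^\star$ for every known class.

\begin{lemma}\label{lem:good}
All episodes are good with probability at least $1-1/T$.
\end{lemma}

The good episodes form a prefix, and whether an episode is good is determined before it starts. In this section and in Appendix~\ref{app:analysis}, statements concern good episodes and $\sum_t$ ranges over them. We write $\E_t$ for the true expectation given the past, $q_c=\E_tN_c$, and $p$ and $\widehat p$ for the probabilities of an interruption under $\E_t$ and $\Eh$. In a good episode, $|\ell_c|\le w_c\le\iota/W_c$.

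\subsection{Bounding Each Term}

\paragraph{Model accuracy.}
The first lemma shows that the confidence set contains no spurious long loops, and that $\delta_c$ captures the error of the importance weight up to second order.

\begin{lemma}\label{lem:model}
(a) Under any $P^\theta$, any policy, and any starting point, $N_c$ has expectation at most $2W_c$, and the sum of $\eps$ until interruption has expectation at most $2n\rho^2$. In particular, $v\le3n\rho^2$.

(b) $q_c\le2\qh_c+CW_cv$ and $\widehat p\le2p+Cv$.

(c) For $c\in\mathcal O$ and all $\theta$, we have $|\delta_c(\theta)|+|q_c/\qh_c-1|\lesssim\sqrt{\psi_c}$ and $|q_c/\qh_c-1-\delta_c(\theta^\star)|\lesssim\iota\psi_c$.

(d) $\E\sum_tv_t\le\kappa^3$.
\end{lemma}

\paragraph{The ledger and the planner.}

\begin{lemma}\label{lem:ledger}
Every node satisfies $\sum_t\chi_t^\circ(z)\ge-2/L$, and
\[
\sum_t\sum_c\sum_{z\in c}g_t(z)\Big(\chi_t^\circ(z)-\frac{4\lambda}{\iota^2}\,g_{t,c}\,\chi_t^\circ(z)^2\Big)\le\frac{XA\iota^5}\lambda .
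\]
\end{lemma}

\begin{lemma}\label{lem:planner}
Fix $\omega=(m,y)$, and let $\widehat p_\omega$ be the probability of an interruption under $\Eh_\omega$.

(a) We have
\[
\sum_eq_\omega(e)m_e-U_\omega(1,x_1)\le2\sum_c\frac{\kappa y_c}{W_c}q_\omega(c)+24\lambda\,\Eh_\omega\Big(\sum_eN_e|m_e|\Big)^2+2B\widehat p_\omega .
\]

(b) Every policy $\pi$ satisfies $U_\omega(1,x_1)+\sum_c\sum_{z\in c}q^\pi(z)d_\omega(z)\le V^\pi(\ell)$, where
\[
d_\omega(z)=I_\omega(c)(\ell_c-m_c)+I_\omega(z)\big((P-\Ph)U_\omega(z)+\lambda\sigma_\omega^2(z)\big)+\frac{\kappa y_c}{2W_c}.
\]
\end{lemma}

\paragraph{Bounding \textsc{Comp-Gap}.}
Up to the regret of $\theta^c$, the credits underestimate $\E_\nu d_\omega$ in expectation. Positivity of the ledger then gives the following bound.

\begin{lemma}\label{lem:comp}
Every policy $\pi$ satisfies $\E\sum_t\big(\bar U_t-V^\pi(\ell_t)\big)\lesssim1/\lambda$.
\end{lemma}

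\paragraph{Bounding \textsc{Learner-Gap}.}
By the choice of $\nu$, the weighted credits pay for the learner's gap in the model. The first-order difference between the model and the truth is the regret of $\theta^0$.

\begin{lemma}\label{lem:learner}
$\displaystyle\E\sum_t(J_t-\bar U_t)\lesssim\frac{XA\iota^5}\lambda+\E\sum_t\big(\lambda Z_t^2+Bp_t+\kappa^2\zeta_t\big)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:good}, the episodes that are not good contribute at most $2$ to the regret. For the good ones, add Lemmas~\ref{lem:comp} and~\ref{lem:learner}. There are at most $n\iota K$ interruptions, so $B\,\E\sum_tp_t\lesssim\kappa^{C_1+3}$. By Lemma~\ref{lem:model}(d),
\[
\kappa^2\,\E\sum_t\zeta_t\le\frac{\kappa^5\rho}\lambda+\kappa^2\sqrt\rho\,\lambda T\le\frac1\lambda+\frac{\lambda T}M .
\]
This proves \eqref{eq:general}. The last claim follows from $\E Z_t^2\le2$. \hfill$\blacksquare$

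\section{Adversarial Stochastic Shortest Path}\label{sec:ssp}

We use the model of \cite{clw21,chenluo21}. An episode lasts until the learner reaches a goal state. The losses lie in $[0,1]$, are chosen obliviously, and are revealed on the played pairs when the episode ends. A stationary policy is \emph{proper} if it reaches the goal almost surely from every state. The comparator $\pi^\star$ is a proper policy that minimizes the total loss over the $T$ episodes from every state.

Let $\tau_\star$ be the expected hitting time of $\pi^\star$ from $x_1$, and let $\tau_{\max}$ be its largest expected hitting time from any state. The diameter $D\le\tau_{\max}$ is the largest, over states, of the least expected hitting time. We assume that these three parameters, or upper bounds on them, are given for tuning.

\begin{theorem}\label{thm:ssp}
For adversarial SSP with unknown transitions and bandit feedback, there is an algorithm with expected running time $\poly(X,A,\tau_{\max},T)$ and expected regret
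\[
\otil\big(\sqrt{D\tau_\star XAT}\big)+\poly(X,A,\tau_{\max},\log T).
\]
\end{theorem}

The leading term matches the $\Omega(\sqrt{D\tau_\star XAT})$ lower bound of \cite{clw21}. The proof, in Appendix~\ref{app:ssp}, inflates late losses slightly so that they cancel the term $\lambda\sum_t\E Z_t^2$ in \eqref{eq:general}.

\section{Conclusion}

Once $T$ exceeds a polynomial in $X$, $A$, and $\log L$, an adversarial MDP with unknown transitions and bandit feedback has the minimax regret of an $XA$-armed bandit, up to logarithmic factors. In adversarial SSP with bandit feedback, not knowing the transition does not change the leading term. It remains open whether the additive term and the logarithms of $L$ can be removed.

\appendix
\section{Omitted Details in Section~\ref{sec:analysis}}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:good}}

The binary relative entropy between $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. By Chernoff's bound, each constraint of a confidence set therefore fails with probability at most $2e^{-\iota}$, for each value of $n_e$.

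Now fix a class $c$. If $j=0$, then $W_c^\star=1$ and $W_c=32$. Otherwise, choose $i\le j+1$ such that $b=2^{-i}W_c^\star\in(1/4,1/2]$. Let $N$ be the number of plays under the policy attaining $W_c^\star$. By \eqref{eq:moments}, that policy wins with probability at least
\[
2^{-i}\E N-2^{-2i}\E N^2/2\ge b-b^2\ge3/16 .
\]
The following statements each hold with probability at least $1-e^{-\iota}$. The regret of MVP is at most $K/32$, since $C_1$ is large. By Azuma's inequality, it then wins at least $K/8$ times. The first $2^iK/16$ counted plays produce fewer than $K/8$ wins. Together, these show that there are at least $2^iK/16\ge KW_c^\star/8$ counted plays, so $W_c\ge4W_c^\star$.

Conversely, the exponential bound in \eqref{eq:moments} shows that the total count exceeds $4(j+1)KW_c^\star$ with probability at most $e^{-K}$. Otherwise $W_c\le128(j+1)W_c^\star\le\iota W_c^\star$. A union bound finishes the proof. \hfill$\blacksquare$

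\subsection{Proofs for Model Accuracy}

\begin{lemma}\label{lem:variance}
Let $P'$ and $P''$ lie in the confidence set on known pairs. Run a policy under $P'$ until a stopping time $\tau$. Let $V$ take values in $[0,R]$ and let $f\ge0$. Suppose that at each node $z=(h,x,a)$ played before $\tau$, either $V(h,x)=0$, or $z$ is known and $V(h,x)\le f(z)+P''V(z)$. Then, summing $f$ and $\eps$ over the known nodes played,
\[
\E\sum_{h<\tau}\Var_{P'}V\le2R\,\E V(\tau,x_\tau)+4R\,\E\sum f+5R^2\,\E\sum\eps .
\]
\end{lemma}

\begin{proof}
Telescoping $V^2$ bounds the left side by $R\,\E V(\tau,x_\tau)+2R\,\E\sum(V-P'V)_+$. By \eqref{eq:onestep} and AM-GM, $2R(V-P'V)_+\le2Rf+\frac12\Var_{P'}V+\frac52R^2\eps$. Rearranging gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
(a) Fix a policy and a starting point. Let $V\in[0,W_c]$ be the expected remaining value of $N_c$ under $P$. Let $q'_c$ and $v'$ be the expectations of $N_c$ and $\sum\eps$ under $P^\theta$. Telescoping $V$ shows that $q_c'$ is at most $W_c$ plus the expectation of $\sum(P^\theta-P)V$ under $P^\theta$. By \eqref{eq:onestep} and Lemma~\ref{lem:variance},
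\[
q'_c\le W_c+\sqrt{v'(4W_cq'_c+5W_c^2v')}+W_cv'/4\le W_c+q_c'/4+7W_cv'.
\]
Then \eqref{eq:accuracy} gives $v'\le\sum_c\eps_cq_c'\le\frac43n\rho^2(1+7v')$. Hence $v'\le2n\rho^2$ and $q'_c\le2W_c$. The bound on $v$ also uses $1/T\le\lambda\le\rho^2$.

(b) Apply \eqref{eq:path} and \eqref{eq:moments} to $N_c$ and average over $\omega$. This gives $|q_c-\qh_c|\lesssim\sqrt{vW_c(q_c+\qh_c)}$, so each of $q_c$ and $\qh_c$ is at most twice the other plus $CW_cv$. The same argument applies to the indicator of an interruption.

(c) The bound on $|q_c/\qh_c-1|$ follows from the inequality just proved. Let $V$ and $\widehat V$ be the expected remaining values of $N_c$ for $\pi_\omega$ under $P$ and $\Ph$. Differentiating the Bellman recursion gives $\qh_c\delta_c(\theta)=\Eh\sum(P^\theta-\Ph)\widehat V$. By the law of total variance, $\Eh\sum\Var_{\Ph}\widehat V\le\Eh N_c^2\le4W_c\qh_c$. Thus \eqref{eq:onestep} gives $|\delta_c(\theta)|\lesssim\sqrt{\psi_c}$.

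Next, put $f=(P-\Ph)V$. The difference $\Delta=V-\widehat V$ is the value function of $f$ under $\Ph$, and
\[
q_c-\qh_c-\qh_c\delta_c(\theta^\star)=\Eh\sum(P-\Ph)\Delta .
\]
Let $F_1=\sum\eps$ and $F_2=\sum\Var_{\Ph}V$. The law of total variance and \eqref{eq:onestep} give
\[
\Eh\sum\Var_{\Ph}\Delta\le\Eh\Big(\sum|f|\Big)^2\lesssim\Eh[F_1F_2]+W_c^2\,\Eh F_1^2 .
\]
By (a) and \eqref{eq:moments}, $\Eh F_1^2\le\Eh F_1\le v$. By Lemma~\ref{lem:variance}, the expected remainder of $F_2$ is always at most $CW_c^2$. Splitting at $F_2=\iota W_c^2$ and using the exponential tail in \eqref{eq:moments} gives $\Eh[F_1F_2]\le\iota W_c^2v+W_c^2/T$. A last application of \eqref{eq:onestep} yields $|\Eh\sum(P-\Ph)\Delta|\lesssim\iota W_cv$.

(d) By the proof of (b) and \eqref{eq:accuracy}, $v\le2\sum_cq_c\eps_c+Cn\rho^2v+1/T$. Hence $v\lesssim\iota\sum_e\eps_e\E_tN_e+1/T$. By \eqref{eq:moments}, $\E_t(N_e-n_e)_+\le\E_tN_e^2/n_e\le\frac12\E_tN_e$, so $\E_tN_e\le2\E_t\min\{N_e,n_e\}$. Over the episodes with a given value of $n_e$, the terms $\min\{N_e,n_e\}$ sum to at most $2n_e$. There are at most $\iota$ such values, so $\E\sum_tv_t\lesssim X^3A\iota^3$.
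\end{proof}

\subsection{Proof of Lemma~\ref{lem:ledger}}

H\"older's inequality gives $\sum_{z\in c}G^{-\iota}\le L^{1/(\iota+1)}(\sum_{z\in c}G^{-\iota-1})^{\iota/(\iota+1)}$, and $L^{1/(\iota+1)}\le2$. Therefore
\[
\eta g_c=\frac{\sum_{z\in c}G(z)^{-\iota-1}}{\sum_{z\in c}G(z)^{-\iota}}\ge\frac12\max_{z\in c}\frac1{G(z)} .
\]
It follows that $|\chi^\circ(z)|/G(z)\le2\eta/\lambda\le1/(2\iota)$. The ledger thus stays at least $1/(LT)$, which gives the first claim.

For $|u|\le1/(2\iota)$ we have $(1+u)^{-\iota}\le1-\iota u+2\iota^2u^2$. Consequently,
\[
\frac{\phi_c(G+\chi^\circ)-\phi_c(G)}\eta\le-\sum_{z\in c}g(z)\chi^\circ(z)+4\iota\eta\,g_c\sum_{z\in c}g(z)\chi^\circ(z)^2 .
\]
Adding $1/(LT)$ to the ledger only lowers $\phi_c$. Since $\kappa\le T$ and $\qh_c\ge1/T$ on $\mathcal O$, all credits are at most $(LT)^C$ in absolute value. Each $\phi_c$ therefore decreases by at most $\iota$ in total. Summing gives the second claim, as $n\iota/\eta\le XA\iota^5/\lambda$. \hfill$\blacksquare$

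\subsection{Proof of Lemma~\ref{lem:planner}}

We drop the subscript $\omega$. By Lemma~\ref{lem:model}(a), the expected sum of $|m|$ under $\Ph$ is at most $2XA\iota$ from any point. Thus $|U|\le B$. At known nodes we have $U\le|m|+\Ph U$, and at unknown nodes $U=-B$. So Lemma~\ref{lem:variance} applies to $U+B$, both under $\Ph$ until interruption and under $P$ until the end of the episode. In both cases, for any policy and starting point, it gives together with \eqref{eq:onestep}
\begin{equation}\label{eq:crude}
\E\sum\sigma^2\lesssim B^2,\qquad\E\sum r\le2n\kappa+C\le B/2,
\end{equation}
where the sums are over the known nodes played.

\emph{Part (a).} Follow the greedy policy under $\Ph$, and let $E$ be the indicator of an interruption. Put $r'=m+\Ph U-Q$, so that $-|m|\le r'\le r$. Then
\[
\sum_h\big(U(h+1,x_{h+1})-\Ph U\big)=-BE-U(1,x_1)+\sum_h(m-r').
\]
The left side is a sum of martingale differences. Taking means shows that the left side of (a) is at most $R:=\Eh[\sum r+BE]$. Taking variances, and using \eqref{eq:moments} and \eqref{eq:crude}, gives
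\begin{equation}\label{eq:totalvar}
\Eh\sum\sigma^2\le\Eh\Big(BE+2\sum|m|+\sum r\Big)^2\le12\,\Eh\Big(\sum|m|\Big)^2+6BR .
\end{equation}

We next bound the probability of playing a node $z$ whose class has $y_c\ge1/2$. From $z$, follow the policy attaining $W_c^\star$, and then any policy. Stop at the first node with $Q=-B$. Let $E'$ indicate such a stop, let $N'$ count the earlier plays of the pair of $c$, and put $F=N'+W_cE'$. Under $P$, the mean of $F$ is at least $W_c^\star\ge W_c/\iota$. By \eqref{eq:path} and Lemma~\ref{lem:model}(a), its mean under $\Ph$ is at least $W_c/(2\iota)$. Each counted play earns a bonus of at least $\kappa/(2W_c)$, and $B\ge\kappa/2$. Unrolling the recursion for $Q$ therefore gives
\[
Q(z)\le2XA\iota-\kappa/(4\iota).
\]
On the other hand, under the greedy policy from $z$, the mean of $\sum r+BE$ is at least $-Q(z)-2XA\iota\ge\kappa/(8\iota)$. So the greedy policy from $x_1$ plays such a node with probability at most $8\iota R/\kappa$. By \eqref{eq:crude}, the part of $\Eh\sum r$ with coefficient $B^{-2}$ is then at most $C\iota R/\kappa\le R/4$. With \eqref{eq:totalvar},
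\[
R\le\sum_c\frac{\kappa y_c}{W_c}q(c)+12\lambda\,\Eh\Big(\sum|m|\Big)^2+6\lambda BR+\frac R4+B\widehat p .
\]
Since $6\lambda B\le1/4$, this proves (a).

\emph{Part (b).} We first show that $d\le d':=\ell-m+(P-\Ph)U+r$ at known nodes. This is immediate if $I(z)=1$. For any $0<b\le1/(2B)$, \eqref{eq:onestep} and \eqref{eq:accuracy} give
\[
|(P-\Ph)U|\le b\sigma^2/2+\rho^2/(bW_c).
\]
If $I(c)=1$ and $I(z)=0$, take $b=\lambda$. The right side is then at most $\lambda\sigma^2$, as needed. If $I(c)=0$, take $b=B^{-2}$. Then $|\ell-m|+|(P-\Ph)U|\le B^{-2}\sigma^2+\kappa/(4W_c)$, which suffices because $y_c\ge1/2$.

Now run $\pi$ under $P$, and let $\tau$ be the first step with $U(h,x_h)=-B$, or $L+1$ if there is none. Before $\tau$, the nodes are known and $U\le m+\Ph U-r$, that is, $d'\le\ell+PU-U$. Hence
\[
\E\sum_{h<\tau}d'\le\E\sum_{h<\tau}\ell-B\Pr[\tau\le L]-U(1,x_1).
\]
From $\tau$ on, the expected sum of $d'$ over known nodes exceeds the expected remaining loss by at most
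\[
1+\E\sum\big(|m|+|(P-\Ph)U|+r\big)\le1+XA\iota+CB\rho\sqrt n+B/2\le B .
\]
Here we used \eqref{eq:assume} for the unknown nodes, and \eqref{eq:onestep} and \eqref{eq:crude} for the known ones. Adding the two parts proves (b). \hfill$\blacksquare$

\subsection{Properties of the Credits}

We repeatedly use $1/T\le v\le\rho\zeta$, $\sqrt\rho\,\lambda\le\zeta$, and $\lambda\zeta\le\rho$.

\paragraph{Coverage.}
The second inequality in \eqref{eq:price} gives $(1-\bar y_c)g_c\le8(\qh_c+1/T)$. Since $\gamma_c\le2(1-\bar y_c)$,
\begin{equation}\label{eq:cover}
\gamma_cg_c\le48W_c\ \text{ always},\qquad\gamma_cg_c\le32\qh_c\ \text{ if }c\in\mathcal O,\qquad\gamma_cg_c\le32W_cv/\rho\ \text{ if }c\notin\mathcal O .
\end{equation}
In particular,
\begin{equation}\label{eq:unobs}
\gamma_cg_c(2w_c+\eps_c/\lambda)\lesssim\iota\zeta\qquad\text{for }c\notin\mathcal O .
\end{equation}

\paragraph{Means.}
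By Cauchy--Schwarz, $\Var_{\Ph}\Ut_z\le\gamma_cs(z)$. Also $|\Ut_z|\le\gamma_cB$. So, for all $\theta$,
\begin{equation}\label{eq:transerr}
|(P^\theta-\Ph)\Ut_z|\le\sqrt{\gamma_cs(z)\eps_c}+\gamma_cB\eps_c\le\lambda s(z)/2+\gamma_c\eps_c/\lambda .
\end{equation}
Let $c\in\mathcal O$. Wald's identity gives $\E_t\xi(z)=q_c(P-\Ph)\Ut_z$. By Lemma~\ref{lem:model}(c), \eqref{eq:transerr}, AM-GM, and $\eps_c\le v/\qh_c$,
\[
\big|(q_c/\qh_c-1)(P-\Ph)\Ut_z\big|\le\lambda s(z)/8+C\gamma_c\zeta/\qh_c .
\]
Moreover, $(1-\delta_c(\theta))q_c/\qh_c$ is within $C\iota\psi_c$ of $1+\delta_c(\theta^\star)-\delta_c(\theta)$, and $\iota\psi_cw_c\le\zeta/\qh_c$. Therefore
\begin{align}
\E_t\chi^\theta(z)={}&\frac{k_c}{g_c}+\frac\lambda2s(z)+\gamma_c\ell_c-\mt_c+(P-\Ph)\Ut_z-\frac{\kappa\gamma_c\zeta}{\qh_c}\nonumber\\
&+\gamma_c\big(\delta_c(\theta^\star)-\delta_c(\theta)\big)(\ell_c-\mu_c)+\mathrm{err},\qquad|\mathrm{err}|\le\frac\lambda8s(z)+\frac{C\gamma_c\zeta}{\qh_c}.\label{eq:mean}
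\end{align}

\paragraph{Second moments.}
We claim that, for $c\in\mathcal O$,
\begin{equation}\label{eq:second}
g_c\sum_{z\in c}g(z)\E_t\chi(z)^2\lesssim\kappa k_c+\gtl_c^{\,2}\E_\nu m_c^2+\Eh[N_c^2](\ell_c^2+\mu_c^2)+\sum_{z\in c}g(z)s(z)+\frac{\kappa\zeta}\lambda .
\end{equation}
We treat the terms of the credit separately, using \eqref{eq:cover}.
\begin{itemize}
\item We have $k_c^2\le32\kappa k_c$ and $(\kappa\zeta)^2\le\kappa\zeta/\lambda$.
\item The definition of $I_\omega(z)$ gives $s(z)\le\gamma_c\rho/(\lambda^2W_c)$, so $g_c\lambda^2s(z)\le48\rho$.
\item If $g_c=\gtl_c$, then $(g_c\mt_c)^2\le\gtl_c^{\,2}\E_\nu m_c^2$. Otherwise $\bar y_c\ge1/2$, so $k_c\ge16\kappa$, while $g_c|\mt_c|\le48\iota$.
\item The terms containing $\ell_c$ and $\mu_c$ contribute at most $C(\qh_c^{\,2}+\E_tN_c^2)(\ell_c^2+\mu_c^2)$. By \eqref{eq:path} and \eqref{eq:moments}, $\E_tN_c^2\le\Eh N_c^2+C\sqrt v\,W_c^2$. Also $\iota^2\sqrt v\le\sqrt\rho\le\zeta/\lambda$.
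\item Write $\xi(z)$ as a martingale plus $N_c(P-\Ph)\Ut_z$. Then \eqref{eq:moments}, \eqref{eq:onestep}, \eqref{eq:accuracy}, and \eqref{eq:transerr} give $\E_t\xi(z)^2\lesssim\qh_c\gamma_c(s(z)+\gamma_cB^2\eps_c)$. This contributes at most $C(\sum_{z\in c}g(z)s(z)+B^2v)$.
\end{itemize}
This proves \eqref{eq:second}. For $c\notin\mathcal O$, \eqref{eq:unobs} bounds the left side of \eqref{eq:second} by $C(\kappa k_c+\kappa\zeta/\lambda)$.

\paragraph{Truncation.}
By the bounds above, the terms of $\chi(z)$ that are fixed before the episode contribute at most $1/2$ to $\lambda g_c|\chi(z)|$. By \eqref{eq:moments}, $N_c\le\iota W_c$ with probability at least $1-2e^{-\iota/2}$. On this event, the term containing $N_c$ contributes at most $C\lambda\iota^2$. Apply the maximal Bernstein inequality to the first $\iota W_c$ successors, using $s(z)\le\gamma_c\rho/(\lambda^2W_c)$, \eqref{eq:onestep}, and \eqref{eq:transerr}. It gives $|\xi(z)|\lesssim\gamma_c\iota\sqrt\rho/\lambda$, except with a further probability $2e^{-\iota}$. So $\xi(z)$ contributes at most $C\iota\sqrt\rho$.

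Thus $\chi^\circ(z)\ne\chi(z)$ with probability at most $4e^{-\iota/2}$. Since credits and weights are at most $(LT)^C$,
\begin{equation}\label{eq:trunc}
(1+g(z))\,\E_t|\chi^\circ(z)-\chi(z)|\le(XALT)^{-2}.
\end{equation}

\paragraph{The auxiliary learners.}
The gradient of an affine function $\Gamma$ on the cube has norm at most $\max_\theta|\Gamma(\theta)|$. The point $\theta^\star$ is fixed within each of the at most $\kappa$ epochs. So gradient ascent with step $\alpha'$ satisfies \cite{zinkevich03}
\begin{equation}\label{eq:ogd}
\sum_t\big(\Gamma_t(\theta^\star)-\Gamma_t(\theta_t)\big)\le\frac{2\kappa^3}{\alpha'}+\frac{\alpha'}2\sum_t\max_\theta\Gamma_t(\theta)^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $\bar d(z)=\E_\nu d_\omega(z)$ at known nodes and $\bar d(z)=0$ elsewhere. At known nodes,
\[
\bar d(z)\ge\gamma_c\ell_c-\mt_c+(P-\Ph)\Ut_z+\lambda s(z)+k_c/g_c .
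\]
If $c\notin\mathcal O$, then \eqref{eq:transerr} gives $\chi(z)\le\bar d(z)$. If $c\in\mathcal O$, then \eqref{eq:mean} and the definitions give
\[
\E_t\chi^{\theta^\star}(z)\le\bar d(z)-\frac{\kappa\gamma_c\zeta}{2\qh_c},\qquad\chi(z)-\chi^{\theta^\star}(z)=\Gamma_c(\theta^\star)-\Gamma_c(\theta^c).
\]
The negative term pays for the last term of \eqref{eq:ogd}, because $\kappa\ge\iota^3$ and
\[
\alpha W_c\,\E_t\max_\theta\Gamma_c(\theta)^2\lesssim\alpha W_c\cdot\frac{\gamma_c\psi_cw_c^2W_c}{\qh_c}\le\frac{\iota^2\gamma_c\zeta}{\qh_c}.
\]
By \eqref{eq:ogd}, \eqref{eq:trunc}, and Lemma~\ref{lem:ledger}, every node therefore satisfies
\[
\E\sum_t\bar d_t(z)\ge\E\sum_t\chi_t(z)-\frac{2\kappa^3}{4\alpha W_c^\star}\ge-\frac3L-\frac{2\kappa^3}{4\alpha W_c^\star}.
\]
We have $\sum_zq^\pi(z)=L$ and $\sum_{z\in c}q^\pi(z)\le4W_c^\star$. Hence Lemma~\ref{lem:planner}(b), averaged over $\nu$, bounds the expectation of \textsc{Comp-Gap} by $3+2n\kappa^3/\alpha\lesssim1/\lambda$. \hfill$\blacksquare$

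\subsection{Proof of Lemma~\ref{lem:learner}}

Fix an episode, and put
\[
Y=\Eh\Big(\sum_eN_e|\ell_e|\Big)^2,\qquad\Sigma=\sum_{c\in\mathcal O}\sum_{z\in c}g(z)s(z).
\]
Since $N_c\le N_e$, we have $\sum_c\Eh[N_c^2]\ell_c^2\le\iota Y$. By \eqref{eq:path} and \eqref{eq:moments}, $Y\le\E_tZ_t^2+C\kappa^2\sqrt v$. Hence $\lambda Y\le\lambda\E_tZ_t^2+\zeta$.

\emph{The gap in the model.}
By \eqref{eq:price} and $q_\omega(c)\le2W_c$, we have $\E_\nu[y_cq_\omega(c)]\le\bar y_c\gtl_c/8+1/T$. So, on average, class $c$ contributes at most $k_c/2+\kappa/T$ to the first sum on the right side of Lemma~\ref{lem:planner}(a). Also, $\gtl_c\le8(\qh_c+1/T)+\bar y_c\gtl_c$, which gives
\[
\frac\lambda\iota\gtl_c^{\,2}\ell_c^2\lesssim\frac\lambda\iota\qh_c^{\,2}\ell_c^2+\lambda k_c+\frac1T .
\]
Averaging Lemma~\ref{lem:planner}(a) and adding \eqref{eq:forecast} with $u=\ell$, we obtain
\begin{equation}\label{eq:modelgap}
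\sum_e\Eh[N_e]\ell_e-\bar U\le\sum_c\Big(g_c(\gamma_c\ell_c-\mt_c)+\frac23k_c-\frac\lambda\iota\gtl_c^{\,2}\E_\nu m_c^2\Big)+C(\lambda Y+B\widehat p+n\zeta).
\end{equation}

\emph{The true gap.}
By \eqref{eq:assume}, $\E_tJ_t\le\sum_e\E_t[N_e]\ell_e+p$. For a top class $c\in\mathcal O$, Lemma~\ref{lem:model}(c) gives $(q_c-\qh_c)\ell_c\le\qh_c\delta_c(\theta^\star)\ell_c+C\zeta$. For a top class $c\notin\mathcal O$, Lemma~\ref{lem:model}(b) gives $|q_c-\qh_c||\ell_c|\lesssim\iota\zeta$.

Add these bounds to \eqref{eq:modelgap} and subtract $\sum_zg(z)\E_t\chi(z)$, using \eqref{eq:mean} on $\mathcal O$ and \eqref{eq:unobs} elsewhere. On $\mathcal O$, the terms $g_c(\gamma_c\ell_c-\mt_c)$ cancel. The terms containing $\delta_c(\theta^\star)$ or $P-\Ph$ sum to $\Gamma_0(\theta^\star)$ with each $N_c$ replaced by $\qh_c$. This differs from $\E_t\Gamma_0(\theta^\star)$ by at most $C\sum_{c\in\mathcal O}\psi_c\qh_cw_c\lesssim n\zeta$. For the terms containing $\delta_c(\theta^c)$, \eqref{eq:mu} gives
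\[
g_c\gamma_c\delta_c(\theta^c)(\ell_c-\mu_c)\le\frac\lambda\iota\Eh[N_c^2](\ell_c^2-\mu_c^2).
\]
Using also \eqref{eq:cover} and $B\widehat p\lesssim Bp+\zeta$, we arrive at
\begin{align*}
\E_t\Big[J_t-\bar U-\sum_zg(z)\chi(z)\Big]\le{}&\E_t\Gamma_0(\theta^\star)+C(\lambda Y+Bp+\kappa^2\zeta)-\frac{3\lambda}8\Sigma-\frac13\sum_ck_c\\
&-\frac\lambda\iota\sum_c\gtl_c^{\,2}\E_\nu m_c^2-\frac\lambda\iota\sum_{c\in\mathcal O}\Eh[N_c^2]\mu_c^2 .
\end{align*}
Now add $4\lambda/\iota^2$ times the second-moment bounds \eqref{eq:second}. The negative terms absorb their counterparts, leaving
\begin{align}
&\E_t\Big[J_t-\bar U-\sum_c\sum_{z\in c}g(z)\Big(\chi(z)-\frac{4\lambda}{\iota^2}g_c\chi(z)^2\Big)\Big]\nonumber\\
&\qquad\le\E_t\Gamma_0(\theta^\star)-\frac\lambda4\Sigma+C(\lambda\E_tZ_t^2+Bp+\kappa^2\zeta).\label{eq:round}
\end{align}

\emph{The model error.}
In $\Gamma_0$, the term containing $\delta_c$ is at most $C\sqrt{\psi_c}\,w_c(N_c+\qh_c)$ in absolute value, and this bound has second moment at most $C\iota^2v$. By \eqref{eq:transerr}, \eqref{eq:cover}, and Cauchy--Schwarz, the other terms sum to at most $C(\sqrt{v\Sigma}+Bv)$ in absolute value. Since $v\le3n\rho^2$,
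\[
\frac\alpha2\,\E_t\max_\theta\Gamma_0(\theta)^2\le C\alpha\big(n^2\iota^2v+v\Sigma+B^2v^2\big)\le\frac\lambda4\Sigma+\zeta .
\]
As $\Gamma_0(\theta^0)=0$, \eqref{eq:ogd} gives
\[
\E\sum_t\Big(\Gamma_{0,t}(\theta^\star)-\frac\lambda4\Sigma_t\Big)\le\frac{2\kappa^3}\alpha+\E\sum_t\zeta_t\le\frac1\lambda+\E\sum_t\zeta_t .
\]
Finally, sum \eqref{eq:round} over episodes, replace $\chi$ by $\chi^\circ$ using \eqref{eq:trunc} and $|\chi^\circ|\le|\chi|$, and apply Lemma~\ref{lem:ledger}. \hfill$\blacksquare$

\section{Omitted Details in Section~\ref{sec:ssp}}\label{app:ssp}

In this section, we prove Theorem~\ref{thm:ssp}. We may take $D\le\tau_{\max}$ to be integers.

\paragraph{A routine for reaching the goal.}
From any state, some policy reaches the goal within $2D$ steps with probability at least $1/2$. The routine acts in blocks of at most $2D+1$ steps. For each starting state of a block, it keeps a copy of MVP that is rewarded for reaching the goal, and it restarts that copy after each batch of $m_0$ blocks. For a suitable $m_0=\poly(X,A,\log D)$, a full batch reaches the goal at least $m_0/4$ times with conditional probability at least $1/2$.

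Suppose that the routine is called $N$ times in total. Then at most $4N/m_0$ finished batches are successful in this sense, and at most $X$ batches are unfinished. The expected number of batches started is therefore at most $2(4\E N/m_0+X)$. Hence the expected loss of all calls is at most $24D\,\E N+6DXm_0$.

\paragraph{The reduction.}
Let $I=\lceil\log_2(2\tau_{\max})\rceil+\lceil\log_2T\rceil+1$ and $d_i=\min\{2^{i-1},2\tau_{\max}\}$. The learner augments the state with a level $i\in\{1,\dots,I\}$, starting at $1$. After each step at level $i$, it moves up one level with probability $1/d_i$. Moving up from level $I$ before reaching the goal leads to an \emph{exit} state and then to an absorbing state. This is a time-homogeneous MDP with at most $XI+2$ states.

We use the horizon $L=I\lceil2\tau_{\max}\log(IT)\rceil+1$. An episode then has reached neither the goal nor the exit by step $L$ with probability at most $1/T$. In that case, or on exit, the learner calls the routine above.

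Fix $0<\beta\le1/(12\tau_{\max})$. Give level $i$ the loss $(1+\beta d_i)\ell_t$, and give the exit the loss $48D$. After division by $R=52I\tau_{\max}$, these losses satisfy \eqref{eq:assume}. Run LGP on them with $M=R^2$ and $\lambda=\beta R/(8C_2(I+1))$, where $\beta$ is small enough that $\lambda\le\rho^2$.

\paragraph{The learner's loss.}
Let $Z_{t,i}$ be the original loss incurred at level $i$, and let $E_t$ indicate an exit. The modified loss of the episode is $\widetilde Z_t=\sum_i(1+\beta d_i)Z_{t,i}+48DE_t$. By \eqref{eq:moments}, $\E Z_{t,i}^2\le2d_i\E Z_{t,i}$. Cauchy--Schwarz then gives
\[
\frac{C_2\lambda}R\,\E\widetilde Z_t^2\le\beta\sum_id_i\E Z_{t,i}+288\beta D^2\,\E E_t\le\beta\sum_id_i\E Z_{t,i}+24D\,\E E_t .
\]
Multiply \eqref{eq:general} by $R$ and move this term to the left. If $\widetilde V^\star$ is the total expected modified loss of $\pi^\star$, we get
\[
\sum_t\E\Big[\sum_iZ_{t,i}+24DE_t\Big]\le\widetilde V^\star+\otil(XA/\beta)+\beta T+\poly(X,A,\tau_{\max},\log T).
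\]
Up to an additive $24D+6DXm_0$, the left side bounds the learner's actual loss, including all calls to the routine.

\paragraph{The comparator's loss.}
At a level with $d_i=2\tau_{\max}$, the policy $\pi^\star$ moves up before reaching the goal with probability at most $1/2$. It therefore exits with probability at most $1/T$. By optimality, its original loss from any state, summed over all episodes, is at most $DT$.

Let $b_i$ be the probability that $\pi^\star$ enters level $i$. For $i\ge2$, the product $d_{i-1}b_i$ is at most its expected number of steps at level $i-1$. Since $d_i\le2d_{i-1}$, we have $\sum_id_ib_i\le1+2\tau_\star$. So $\widetilde V^\star$ exceeds the original total loss of $\pi^\star$ by at most $\beta(1+2\tau_\star)DT+48D$.

The regret is thus at most
\[
\otil(XA/\beta)+4\beta D\tau_\star T+\poly(X,A,\tau_{\max},\log T).
\]
Take $\beta$ to be the smaller of $\sqrt{XA/(D\tau_\star T)}$ and its largest permitted value, which is inverse polynomial in $X$, $A$, $\tau_{\max}$, and $\log T$. This proves the theorem. \hfill$\blacksquare$

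\end{document}
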